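# A Short Proof of Exact Recovery for Consistent Shape Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Guibas showed that a semidefinite program recovers the true maps in a shape collection from corrupted pairwise maps, provided that one signed graph Laplacian per sample has a positive second eigenvalue. Their proof constructs a dual certificate and analyzes perturbations of a large block matrix.

This paper gives a direct proof of the full theorem. In any feasible solution, the L1 error of a row is a squared Euclidean distance. One use of the triangle inequality then bounds the excess cost from below by the quadratic forms that the hypothesis controls. The same argument removes one of the two error weights from the hypothesis and gives an error bound for approximate solutions.

## 1 Introduction

Maps computed separately between pairs of shapes contain errors, and their compositions along different paths usually disagree. Huang and Guibas [HG13] proposed to repair them by storing all maps in one block matrix and finding the L1-nearest positive semidefinite matrix with doubly stochastic blocks and identity diagonal blocks. Their main result [HG13, Theorem 5.1] is a deterministic spectral condition under which the ground truth is the unique solution. It allows any graph of input maps, and these maps need not be one-to-one or mutually inverse.

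The original proof [HG13, Appendix C] begins with the Karush-Kuhn-Tucker conditions for four families of dual variables. Three auxiliary propositions lead to a uniqueness criterion involving a block Laplacian. A certificate is then designed to meet sign and symmetry constraints, and the block Laplacian is finally compared with the graph Laplacians in the hypothesis.

We show that all of these steps can be avoided by comparing a feasible matrix with the ground truth one row at a time. The complete argument consists of Proposition 1 and the proof of Theorem 4.1. It uses only the triangle inequality and the spectral theorem for real symmetric matrices.

### 1.1 Related work

The original proof is the only one we know for the theorem in its general form. Other relevant work falls into three groups.

The first group treats two labels. Abbe, Bandeira, Bracher and Singer [ABBS14] independently found the same spectral condition for synchronizing signs. That case has a short proof by duality [Ban15, Lemmas 2.1 and 2.2], and our last step uses the same linear algebra. With more labels, a wrong correspondence has many possible targets, and these couple the samples to one another. Our contribution is to remove this coupling by a row-wise inequality, so that the general case is as short as the binary one.

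The second group supplies our techniques. Weighing the loss on clean measurements against the gain on corrupted ones is the standard null space argument of L1 recovery [DH01]. Wang and Singer [WS12] made such a comparison for rotations under random corruption, where it requires a decomposition of the perturbation and random matrix estimates. Reading a semidefinite solution as a family of unit vectors is familiar from Goemans and Williamson [GW95]. Arora et al. [AKK\*08] applied a spectral gap to such vectors to approximate unique games on expanders.

The third group gives recovery guarantees for other relaxations. These include a lifted semidefinite program under dense random errors [CGH14], linear programs [DK21], and the non-unique games relaxation over finite groups [CL26]. Our proof does not invoke a result from any of these groups.

## 2 Problem Statement and Overview

### 2.1 Terminology

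**Shapes and maps.** There are $n\ge 2$ shapes, each with samples numbered $1,\dots,m$. A map between two shapes is any function $\phi$ from $\{1,\dots,m\}$ to itself. Its matrix has $s$-th row $\mathbf e_{\phi(s)}$, where $\mathbf e_1,\dots,\mathbf e_m$ are the standard basis vectors.

**Matrices.** A symmetric matrix $\mathbf X\in\mathbb R^{nm\times nm}$ is divided into $m\times m$ blocks $\mathbf X_{ij}$, whose rows are written $\mathbf X_{ij}(s,\cdot)$. We write $\|\cdot\|_1$ for the sum of the absolute values of all entries, $\|\cdot\|$ for the Euclidean norm, and $\lambda_2$ for the second smallest eigenvalue, counted with multiplicity.

**Ground truth.** As in [HG13], samples are numbered so that every true map is the identity. Thus every block of the ground truth matrix $\mathbf X^{gt}$ is $\mathbf I_m$.

### 2.2 Input and output

The input is a graph $\mathcal G$ on the shapes, whose edge set $\mathcal E$ lists each edge in both directions. Each $(i,j)\in\mathcal E$ carries a map $\phi^{in}_{ij}$ with matrix $\mathbf X^{in}_{ij}$. The output is a solution of

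$$
\begin{aligned}
\min_{\mathbf X}\quad & f(\mathbf X)=\sum_{(i,j)\in\mathcal E}\|\mathbf X_{ij}-\mathbf X^{in}_{ij}\|_1\\
\text{s.t.}\quad & \mathbf X\succeq 0,\quad \mathbf X\ge 0,\\
& \mathbf X_{ii}=\mathbf I_m,\quad \mathbf X_{ij}\mathbf 1=\mathbf X_{ij}^T\mathbf 1=\mathbf 1,\qquad 1\le i,j\le n.
\end{aligned}
\tag{1}
$$

The ground truth $\mathbf X^{gt}=\mathbf 1\mathbf 1^T\otimes\mathbf I_m$ is feasible.

This is program (7) of [HG13], restated there as (22). That paper uses the linear objective $\sum_{(i,j)\in\mathcal E}\langle \mathbf 1\mathbf 1^T-2\mathbf X^{in}_{ij},\mathbf X_{ij}\rangle$. On the feasible set it equals $f(\mathbf X)-m|\mathcal E|$, because $|x-a|=a+(1-2a)x$ for $a\in\{0,1\}$ and $x\in[0,1]$.

### 2.3 Paper organization

Section 3 relates row errors to Euclidean distances. Section 4 proves the exact recovery theorem and derives two refinements. Section 5 concludes.

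## 3 Row Errors and Semidefiniteness

For a feasible $\mathbf X$, define the *row errors*

$$
\delta^s_{ij}=\|\mathbf X_{ij}(s,\cdot)-\mathbf e_s\|_1,\qquad 1\le i,j\le n,\quad 1\le s\le m.
$$

They are defined for all pairs of shapes, including pairs outside $\mathcal E$, and their sum is $\|\mathbf X-\mathbf X^{gt}\|_1$.

**Proposition 1.** *For each sample $s$, there are vectors $\mathbf v^s_1,\dots,\mathbf v^s_n\in\mathbb R^n$ such that $\delta^s_{ij}=\|\mathbf v^s_i-\mathbf v^s_j\|^2$ for all $i,j$.*

**Proof:** The $n\times n$ matrix $(X_{ij}(s,s))_{i,j}$ is a principal submatrix of $\mathbf X$, so it is positive semidefinite. Its diagonal entries are $1$, so it is the Gram matrix of unit vectors $\mathbf v^s_1,\dots,\mathbf v^s_n$. The entries of $\mathbf X_{ij}(s,\cdot)$ other than the $s$-th are nonnegative and sum to $1-X_{ij}(s,s)$. Hence

$$
\delta^s_{ij}=2-2X_{ij}(s,s)=\|\mathbf v^s_i-\mathbf v^s_j\|^2.\qquad\square
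$$

## 4 Convex Relaxation Analysis

### 4.1 Exact recovery theorem

Huang and Guibas record the input errors at sample $s$ by the weights

$$
w^s_{ij}=\begin{cases}
1 & \text{if }\phi^{in}_{ij}(s)\ne s,\\
1/2 & \text{if }\phi^{in}_{ij}(s)=s=\phi^{in}_{ij}(t)\text{ for some }t\ne s,\\
0 & \text{otherwise,}
\end{cases}
\qquad (i,j)\in\mathcal E.
$$

The graph $\mathcal G^{\mathrm{false}}_s$ gives the edge $\{i,j\}$ the weight $(w^s_{ij}+w^s_{ji})/2$, as in [HG13, Corollary 1 and Appendix C.2]. Let $L_{\mathcal G^{\mathrm{false}}_s}$ be its Laplacian, let $L_{\mathcal G}$ be the unweighted Laplacian of $\mathcal G$, and put $\mathbf M_s=L_{\mathcal G}-2L_{\mathcal G^{\mathrm{false}}_s}$. By the definition of a Laplacian, $\mathbf M_s\mathbf 1=\mathbf 0$ and

$$
2\,\mathbf y^T\mathbf M_s\mathbf y=\sum_{(i,j)\in\mathcal E}(1-2w^s_{ij})(y_i-y_j)^2,\qquad \mathbf y\in\mathbb R^n.
\tag{2}
$$

**Theorem 4.1** ([HG13, Theorem 5.1]). *If $\lambda_2(\mathbf M_s)>0$ for every $1\le s\le m$, then (1) has exactly one minimizer, namely $\mathbf X^{gt}$.*

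**Proof:** Let $\mathbf X$ be feasible. For $(i,j)\in\mathcal E$, the row $\mathbf x=\mathbf X_{ij}(s,\cdot)$, with input row $\mathbf a=\mathbf X^{in}_{ij}(s,\cdot)$, contributes

$$
\|\mathbf x-\mathbf a\|_1-\|\mathbf e_s-\mathbf a\|_1
$$

to $f(\mathbf X)-f(\mathbf X^{gt})$. If $\mathbf a=\mathbf e_s$, this equals $\delta^s_{ij}$, and $w^s_{ij}\ge0$. Otherwise it is at least $-\delta^s_{ij}$ by the triangle inequality, and $w^s_{ij}=1$. In both cases it is at least $(1-2w^s_{ij})\delta^s_{ij}$.

Take the vectors of Proposition 1, and let $\mathbf y_{s,k}\in\mathbb R^n$ list the $k$-th coordinates of $\mathbf v^s_1,\dots,\mathbf v^s_n$. Summing over the rows and applying (2) gives

$$
f(\mathbf X)-f(\mathbf X^{gt})\ \ge\ \sum_{s}\sum_{(i,j)\in\mathcal E}(1-2w^s_{ij})\|\mathbf v^s_i-\mathbf v^s_j\|^2
\ =\ 2\sum_{s,k}\mathbf y_{s,k}^T\mathbf M_s\mathbf y_{s,k}.
\tag{3}
$$

Since $\mathbf M_s\mathbf 1=\mathbf 0$ and $\lambda_2(\mathbf M_s)>0$, zero is the smallest eigenvalue of $\mathbf M_s$ and is simple. So each term on the right is nonnegative, and it vanishes only if $\mathbf y_{s,k}$ is constant. Therefore $f(\mathbf X)\le f(\mathbf X^{gt})$ forces $\mathbf v^s_1=\dots=\mathbf v^s_n$ for every $s$. All row errors are then zero, and $\mathbf X=\mathbf X^{gt}$. $\square$

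### 4.2 Derived recovery guarantees

**Weaker hypotheses.** The proof uses only that the weights are nonnegative and equal $1$ on wrong correspondences. We may therefore replace every weight $w^s_{ij}=1/2$ by $0$. Write $\overline{\mathbf M}_s$ for the resulting matrix. The proof also uses semidefiniteness only for the $m$ principal submatrices in Proposition 1. These two observations give the following.

**Corollary 1.** *If $\lambda_2(\overline{\mathbf M}_s)>0$ for every $s$, then $\mathbf X^{gt}$ is the unique minimizer of (1). This remains true when the constraint $\mathbf X\succeq0$ on the symmetric matrix $\mathbf X$ is weakened to $(X_{ij}(s,s))_{i,j}\succeq0$ for every $s$.*

Thus a correctly mapped sample need not be charged for other samples that land on it. By (2), $\overline{\mathbf M}_s\succeq\mathbf M_s$, so the hypothesis of Theorem 4.1 implies that of Corollary 1. Appendix A shows that the converse fails.

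**Approximate solutions.** Suppose that $\lambda=\min_s\lambda_2(\overline{\mathbf M}_s)>0$. For $\mathbf y\in\mathbb R^n$ with mean $\bar y$,

$$
2\,\mathbf y^T\overline{\mathbf M}_s\mathbf y\ \ge\ 2\lambda\sum_{i=1}^n(y_i-\bar y)^2=\frac{\lambda}{n}\sum_{i,j=1}^n(y_i-y_j)^2.
$$

Inserting this into (3), with the reduced weights, bounds the excess cost from below by $\frac{\lambda}{n}\sum_{s,i,j}\delta^s_{ij}$.

**Corollary 2.** *If $\lambda>0$, then every feasible $\mathbf X$ satisfies*

$$
\|\mathbf X-\mathbf X^{gt}\|_1\le\frac{n}{\lambda}\bigl(f(\mathbf X)-f(\mathbf X^{gt})\bigr).
$$

The constant is attained. When $\mathcal G$ is complete and all input maps are correct, $\lambda=n$ and the two sides are equal for every feasible $\mathbf X$.

## 5 Conclusions and Future Work

The exact recovery theorem of Huang and Guibas follows from two facts. A row error raises the cost by its full size on a correct input row, and lowers it by at most that size on a wrong one. Semidefiniteness makes these errors squared distances, so a signed Laplacian controls the balance.

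The triangle inequality treats all wrong correspondences as if they cooperated. When their targets are random, much higher error rates can be tolerated [CGH14]. It is natural to ask whether a row-wise argument that keeps track of the targets can shorten that analysis too.

## A An Example Separating the Two Conditions

Let $\mathcal G$ be a triangle and let $m=7$. Assign the samples $t=2,\dots,7$ bijectively to the six ordered pairs in $\mathcal E$. Let each input map send its assigned sample to $1$ and fix all other samples.

Every $w^1_{ij}$ equals $1/2$, so $\mathbf M_1=0$ and Theorem 4.1 does not apply. In contrast, $\overline{\mathbf M}_1$ is the Laplacian of the triangle, with $\lambda_2=3$. For $t\ge2$, the matrix $\overline{\mathbf M}_t$ is the Laplacian of the triangle with one edge removed, with $\lambda_2=1$. Corollary 1 therefore guarantees exact recovery.
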